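\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\id}{\mathrm{id}}

\title{Optimal grids for the semi-parametric estimation of similarities:\\
many curves, few stations, any noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computer codes often return many curves, each at a few stations and with little
or no noise. Suppose that $K+1$ curves are images of one unknown template of
H\"older smoothness $s\ge2$ under unknown plane similarities. Each is observed
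at $N$ stations chosen in advance, with Gaussian errors of standard deviation
$\sigma\in[0,1]$. We prove that the best accuracy for the similarity linking two
of the curves, over all grids and all estimators, is of order
\[
\frac{\sigma}{\sqrt N}+\frac{\sigma^{1-1/(2s)}}{N\sqrt K}+\frac1{(N^2K)^{s}} .
\]
This holds for every $K$ and every $N$ above a constant, with no logarithmic
gap. Two exact curves can thus be registered to the square of their
interpolation error, and further curves in unknown positions are worth as much
as further observations of the template. If all curves share one grid, the same
formula holds with $K=1$. The results extend to surfaces and to other groups of
affine maps.\\

\noindent
\textit{Keywords:} Semiparametric model, Curve registration, Optimal design,
Minimax rate\\

\noindent
\textit{MSC Classification:} 62G05, 62K05, 62C20
\end{abstract}

\section{Introduction}

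Curve registration summarises a large family of curves by one template and a few
deformation parameters per curve. In the shape invariant model of \cite{lawton}
the deformations act separately on the two axes. From $N$ noisy points per
curve, their parameters can be estimated at the rate $N^{-1/2}$ without knowing
the template (see \cite{hardle,kneip,gamboa,vimond}). The joint effect of $N$
and of the number of curves is studied in \cite{bigotcharlier,bigotgendre}.
Fournier, Grihon and Klein \cite{fgk} let the deformation act on the graph as a
subset of the plane, so that a curve may rotate. They obtain a central limit
theorem for least squares when the template is known, either everywhere or on an
iid uniform grid.

These works are concerned with a fixed noise level. The application in
\cite{fgk} is of another kind: $1152$ load curves are computed by a code at $45$
stations. For such data the difficulty is that the template is unknown between
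the stations, and the rate $\sigma/\sqrt N$ does not measure it. How accurately
can these curves be registered? Where should the stations be? Does a large
number of curves compensate for a small number of stations?

We answer the three questions by computing the minimax accuracy over all grids
and estimators, at every noise level (Theorems \ref{th:main} and
\ref{th:common}). For exact plane curves of bounded curvature the results read
as follows.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Stations & Minimax error\\
\hline
Common equispaced grid & at least of order $N^{-2}$\\
Common iid uniform grid, as in \cite{fgk} & at least $N^{-3-o(1)}$\\
Best common grid & of order $N^{-4}$\\
Best grids, one for each curve & of order $N^{-4}K^{-2}$\\
\hline
\end{tabular}
\end{center}

The optimal grid places some of its stations in tight clusters. A cluster
reveals a Taylor polynomial of the template. If a station of another curve
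happens to see the same small piece of the template, we get a very precise
equation between the two transformations. Each such coincidence gives one scalar
equation, a curve may take part in only a bounded number of them, and we do not
know in advance where they occur. The main step of the proof shows that this
sparse random system nevertheless aligns most of the curves.

The closest earlier results compare regression functions when there is no
unknown change of coordinates. Gao and Han \cite{gaohan} use the closest pairs
of two iid samples, and find three noise regimes for smoothness at most one.
They note that higher smoothness calls for larger tight groups of points, which
are rare in an iid sample. Close pairs are combined with polynomial
approximation for variance estimation in \cite{dobriban}; see also
\cite{aronow}. Adding close pairs to a lattice is a known device in
geostatistics \cite{diggle}. The contrast between common and individual grids
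appears in \cite{caiyuan} for the mean of undeformed curves. Our last estimation
step uses the sine score of \cite{andrews} with a noise correction in the manner
of \cite{stefanski}. We know of no earlier determination of the registration
rate under an optimal grid, even for two curves.

Section \ref{sec:model} gives the model, the estimator and the theorems.
Section \ref{sec:examples} treats examples. The proofs are in Section
\ref{sec:proofs}, and Section \ref{sec:conclusion} lists what remains open.

\section{Framework, model and main results}
\label{sec:model}

\subsection{The observations}

We work in $\R^{d}\times\R$. Plane curves correspond to $d=1$, and we keep the
word curve for every $d$. The smoothness $s$ is fixed, with
\[
s\ge2,\qquad s>1+d/2,\qquad m:=\lceil s\rceil-1 .
\]

\begin{notation}
We write $z=(\x(z),\y(z))\in\R^d\times\R$, $\mathbf e=(0,1)$ and $I=[0,1]^d$.
The height of $z$ above the graph of $g$ is $R_g(z)=\y(z)-g(\x(z))$. The
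H\"older norm $\|g\|_s$ is the sum of the uniform norms of the derivatives of
order at most $m$ and of the $(s-m)$-H\"older constants of those of order $m$.
\end{notation}

There are $K+1$ curves $C_0,\dots,C_K$, with $K\ge1$. The reference curve $C_0$
is the graph of an unknown function $f:\R^d\to\R$, and we put $P_u=(u,f(u))$.
Each curve is observed above $N$ points of $I$, its \emph{stations}. We
distinguish two cases:
\begin{itemize}
\item[i)] each curve has its own stations;
\item[ii)] all curves have the same stations.
\end{itemize}

\subsection{Transformation model}

Let $G$ be a closed group of invertible affine maps of $\R^{d+1}$ that contains
the translations. The main example is the group of similarities. Rigid motions,
the group of the shape invariant model and the whole affine group are also
allowed. We view elements of $G$ as matrices, and write $\vec\alpha$ for the
linear part of $\alpha$. The Lie algebra is identified with $\R^p$, with the
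maximum norm, and the exponential map is $\theta\mapsto e^\theta$.

We have $C_j=\alpha_jC_0$, where $\alpha_0=\id$ and $\alpha_1,\dots,\alpha_K$
are unknown elements of a compact neighbourhood $\Theta$ of $\id$ in $G$. The
template belongs to a known class $\F$, closed under locally uniform
convergence. We assume that there are $L,\kappa>0$ and a closed cube $W$ such
that the following hold for all $f\in\F$, $\alpha\in\Theta$ and
$\xi\in\Theta^{-1}\Theta$.
\begin{itemize}
\item[] \textbf{(A1)}: $\|f\|_s\le L$, and
$\langle\nabla R_f,\vec\alpha^{\,-1}\mathbf e\rangle\ge\kappa$ everywhere.
\item[] \textbf{(A2)}: $\x(\xi P_u)\in(0,1)^d$ for all $u\in W$.
\item[] \textbf{(A3)}: $\sup_{u\in W}|R_f(\xi P_u)|\ge\kappa|\xi-\id|$.
\item[] \textbf{(A4)}: $\F$ contains a ball of positive radius for
$\|\cdot\|_s$, with centre $f_0$.
\end{itemize}
By (A1) and the implicit function theorem, $\alpha C_0$ is the graph of a
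function $f_\alpha$, and $u\mapsto\x(\alpha P_u)$ is a bi-Lipschitz bijection of
$\R^d$. This bijection, its inverse and $f_\alpha$ have first derivatives of
uniformly bounded H\"older norm of order $s-1$. Assumption (A2) says that the
curves overlap, and (A3) that the common part has no symmetry. Assumption (A4)
is used only for the lower bounds.

\subsection{Regression model}

We observe the points $(X_{j,i},Y_{j,i})$, where
\[
Y_{j,i}=f_{\alpha_j}(X_{j,i})+\sigma\epsilon_{j,i},\qquad
j=0,\dots,K,\quad i=1,\dots,N .
\]
The $\epsilon_{j,i}$ are iid $\mathcal N(0,1)$, and $\sigma\in[0,1]$ is known.
A \emph{design} is any joint law for the stations $X_{j,i}\in I$, which are
independent of the errors. It may be deterministic and may repeat stations. It
may depend on $N$, $K$, $\sigma$ and the model, but not on $f$ or on the
$\alpha_j$.

\begin{definition}
Fix $\gamma\in(0,1/2)$. We denote by $r(N,K,\sigma)$ the infimum of the numbers
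$t$ for which there are a design and estimators $\hat\alpha_j$ such that
\[
\Prob(|\hat\alpha_j-\alpha_j|>t)\le\gamma
\quad\text{for all }j,\ f\in\F\text{ and }\alpha_1,\dots,\alpha_K\in\Theta .
\]
We denote by $r_{\rm com}(N,K,\sigma)$ the same infimum over the designs of
case ii).
\end{definition}

\subsection{Estimation}

\subsubsection{The grid and the estimator}

We estimate $\alpha_1$ from the curves $C_0,\dots,C_{k-1}$, where $k\ge2$.
Choose an integer $n$ and a width $b>0$, and set
\[
h=(nk)^{-1/d},\qquad \nu=n^2k\,b^d,\qquad \ell=\log(nk).
\]
The number of coincidences per curve will be of order $\nu$. Independently of
the other curves, each curve receives
\begin{itemize}
\item a regular lattice of $\lfloor n^{1/d}\rfloor^d$ stations spanning $I$;
\item $n$ \emph{clusters} $X+b\{0,\dots,m\}^d$, whose first stations $X$ are iid
uniform on $I$ (a cluster not contained in $I$ is dropped);
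\item three independent batches of $n$ iid uniform stations, called
\emph{probes}.
\end{itemize}
Let $g$ be a candidate template and $\beta$ a candidate transformation for a
curve. An observed point $Q$ of this curve has \emph{position}
$\x(\beta^{-1}Q)$ and \emph{residual} $R_g(\beta^{-1}Q)$. The position of a
cluster is that of its first point. Bounds on residuals and errors refer to
absolute values. Define $V_g(u)\in\R^p$ by
\[
\langle V_g(u),\theta\rangle=\frac{d}{dt}R_g\big(e^{t\theta}(u,g(u))\big)\Big|_{t=0}.
\]
The constants $\delta,\lambda,\zeta,A_1,A_2,\tau$ below are fixed in the proof.
They depend only on the model and on $\gamma$.

\medskip\noindent
\textbf{Step 1.} Use the lattices, the clusters and the first batches of all $k$
curves. Call a point an \emph{outlier} if its residual exceeds $\lambda b^s$.
Select $g\in\F$ and $\hat\beta_0=\id,\hat\beta_1,\dots,\hat\beta_{k-1}\in\Theta$
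such that
\begin{itemize}
\item[(C1)] no residual exceeds $\ell b^s$;
\item[(C2)] at most $\delta nk$ clusters contain an outlier;
\item[(C3)] at most $\delta k\nu$ pairs (probe, cluster) have positions less
than $2b$ apart and contain an outlier.
\end{itemize}
The cluster positions that lie in $W$ are called \emph{anchors}. The function
$g$ and the anchors are now kept fixed.

\medskip\noindent
\textbf{Step 2.} For $j=0,1$, use the second batch of $C_j$. Select
$\tilde\beta_j\in G$ with $|\tilde\beta_j-\hat\beta_j|\le n^{-1/2}$ such that
\begin{itemize}
\item[(C4)] at most $\zeta n$ probes have a position in $W$ and a residual above
$A_1h^s$;
\item[(C5)] at most $\zeta\nu$ probes have a position within $2b$ of an anchor
and a residual above $A_1b^s$.
\end{itemize}

\noindent
\textbf{Step 3.} Let $\Omega$ be the set of points of $W$ within $b$ of an
anchor, $|\Omega|$ its volume, and $T=A_2b^s$. For $j=0,1$, let $U_i$ and $Z_i$
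be the positions and residuals of the third batch of $C_j$ under
$\tilde\beta_j$. Let $q_j$ be the absolute Jacobian determinant of
$u\mapsto\x(\tilde\beta_j(u,g(u)))$. Let $\mathbf e_j$ be the image of
$\mathbf e$ under the linear part of $\tilde\beta_j^{-1}$, and put
$a_j(u)=\y(\mathbf e_j)-\langle\nabla g(u),\x(\mathbf e_j)\rangle$. Let
$\hat t_j$ maximise over $|t|\le\tau$ the contrast
\begin{equation}\label{eq:contrast}
M_j(t)=\frac1{n|\Omega|}\sum_{i:\,U_i\in\Omega}
\frac{\exp\{\sigma^2a_j(U_i)^2/(2T^2)\}}{q_j(U_i)}
\cos\Big(\frac{Z_i}{T}-\langle V_g(U_i),t\rangle\Big).
\end{equation}
Put $\bar\beta_j=\tilde\beta_je^{T\hat t_j}$ and
$\hat\alpha_1=\bar\beta_1\bar\beta_0^{-1}$. All selections are made measurably.
If a step cannot be carried out, we put $\hat\alpha_1=\id$.

\begin{theorem}\label{th:est}
Assume (A1)--(A3). There are $\nu_0$ and $C$, depending only on the model and on
$\gamma$, such that if $\nu_0\le\nu\le n/\nu_0$ and $\sigma\le b^s$, then
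\[
\Prob\big(|\hat\alpha_1-\alpha_1|>Cb^s/\sqrt\nu\big)\le\gamma .
\]
\end{theorem}

\subsubsection{Estimation when each curve has its own grid}

\begin{theorem}\label{th:main}
Assume (A1)--(A4). There is $N_0$ such that for all $N\ge N_0$, $K\ge1$ and
$\sigma\in[0,1]$,
\begin{equation}\label{eq:main}
r(N,K,\sigma)\asymp
\frac{\sigma}{\sqrt N}+\frac{\sigma^{1-d/(2s)}}{N\sqrt K}+(N^2K)^{-s/d}.
\end{equation}
Here $N_0$ and the implied constants depend only on the model and on $\gamma$.
The lower bound holds for $\alpha_1$ even if all the other curves are known to
equal $C_0$ and are observed without noise.
\end{theorem}

Thus the unknown transformations of the other curves cost only a constant
factor. The accuracy $\sigma/\sqrt N$ of a known template can be reached if and
only if $\sigma\gtrsim(NK)^{-s/d}$. For exact data and a \emph{fixed} number of
stations, the error tends to zero like $K^{-s/d}$.

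\subsubsection{Estimation when the grid is common}

\begin{theorem}\label{th:common}
Assume (A1)--(A4).
\begin{itemize}
\item[i)] With the same uniformity as in Theorem \ref{th:main},
\[
r_{\rm com}(N,K,\sigma)\asymp
\frac{\sigma}{\sqrt N}+\frac{\sigma^{1-d/(2s)}}{N}+N^{-2s/d}.
\]
\item[ii)] Let $d=1$ and $\sigma=0$, and let the common grid be iid uniform. For
every $\eta>0$ and all large $N$, no estimator satisfies
$\Prob(|\hat\alpha_1-\alpha_1|>N^{-s-1-\eta})\le\gamma$ throughout the model.
\end{itemize}
\end{theorem}

\section{Examples and applications}
\label{sec:examples}

\subsection{Toy example}

Let $W\subset(0,1)^d$ and $\|f_0\|_s<\infty$, and suppose that the $p$
coordinates of $V_{f_0}$ are linearly independent on $W$. By \eqref{eq:taylor}
below, (A1)--(A4) hold if $\Theta$ is small and $\F$ is a small closed ball
around $f_0$. For plane similarities, the condition excludes only arcs of lines,
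circles and logarithmic spirals.

Take the function $f_0(x)=2(1+\cos\pi x)$ used in the simulations of \cite{fgk}.
For the whole affine group, the coordinates of $V_{f_0}$ span the same space as
$1,x,f_0,f_0',xf_0',f_0f_0'$. These six functions are independent on every
interval. Hence the theorems apply for every group $G$ and every $s\ge2$. For
$s=2$, a cluster is just a pair of stations.

The first line of the table in the introduction comes from aliasing. Let the
common stations be $i/N$, and let $\alpha_j=\id$ for $j\ge2$. Consider the
template $f_0(x)+t\sin^2(\pi Nx)$, with $\alpha_1$ the translation by
$(1/(2N),-t)$. The data do not depend on $t$, and the template belongs to $\F$
for $|t|\le cN^{-s}$.

\subsection{Aeronautic loads}

The transformation applied to bending moments in \cite{fgk} is a rotation
followed by a rescaling of each axis. It is affine, and its angle and amplitude
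are polar coordinates of the second row of its linear part. Our upper bounds
therefore apply to these two parameters whenever (A1)--(A3) hold for the affine
group. Our lower bounds use translations, so we do not claim them for this
two-parameter family.

Theorem \ref{th:main} suggests two rules for a code whose output stations can be
chosen: group some stations tightly, and redraw the stations for each load case.
The template benefits as well. By Lemma \ref{le:step1} ii), for exact data
Step 1 recovers it, up to an element of $G$, to within $O((NK)^{-s/d})$ outside
a small part of $W$. This is the interpolation error of $NK$ stations on a
single curve. Our constants are not explicit, so we make no numerical claim for
$N=45$.

\section{Proofs and technical results}
\label{sec:proofs}

\subsection{Technical results}

The constants $c,C>0$ depend only on the model, unless stated otherwise. In the
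analysis of the estimator, $o(1)$ refers to $\nu\to\infty$ and $n/\nu\to\infty$
with the tuning constants fixed. It is uniform in $k$, $f$, the $\alpha_j$ and
$\sigma\le b^s$. Since $(b/h)^d=\nu/n$ and $b^d\ge\nu h^{2d}$, we have, for
every fixed $A$,
\begin{equation}\label{eq:scales}
b=o(h),\qquad h^s=o(b),\qquad b^s\ell^A=o(b),\qquad h^s\le n^{-1/2}.
\end{equation}

By compactness, (A2) holds on a cube $W'$ containing $W$ in its interior, with
abscissae at a positive distance from $\partial I$. The \emph{template abscissa}
of a station $x$ of $C_j$ is the point $u$ such that $\x(\alpha_jP_u)=x$. For a
uniform station, its density is at most $C$ everywhere and at least $c$ on $W'$.
The \emph{centre} of a cluster is the template abscissa of its first station.
For small $b$, no cluster with centre in $W'$ is dropped.

Since $s\ge2$, the function $V_f$ is bounded and Lipschitz on $I$, and there
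\begin{equation}\label{eq:taylor}
R_f(e^\theta P_u)=\langle V_f(u),\theta\rangle+O(|\theta|^2).
\end{equation}
So (A3) gives $\sup_W|\langle V_f,\theta\rangle|\ge c|\theta|$. We can therefore
cut $W$ into a fixed number of equal cubes $W_l$, and find $c_0>0$, such that
every $\theta$ has a \emph{witness}: a cube $W_l$ on which
$|\langle V_f,\theta\rangle|\ge2c_0|\theta|$. We write $W_l^\circ$ for the
concentric cube of half the side.

The first lemma says what a cluster reveals, and the second what a coincidence
reveals.

\begin{lemma}\label{le:cluster}
Let $\varphi$ have H\"older norm at most $L'$ on a cube containing
$x_0+b\{0,\dots,m\}^d$. Suppose that $|\varphi|\le\lambda b^s$ on this cluster,
with $\lambda\ge1$. Then, on the cube,
\[
|\varphi(x)|\le C\big(\lambda^{1/(s-m)}b+|x-x_0|\big)^s,\qquad C=C(L',d,s).
\]
\end{lemma}

\begin{proof}
The Taylor polynomial of degree $m$ at $x_0$ differs from $\varphi(x)$ by at most
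$C|x-x_0|^s$, so it is at most $C\lambda b^s$ on the cluster. By tensor Lagrange
interpolation, it is at most $C\lambda b^{s-m}(b+|x-x_0|)^m$ everywhere. With
$\rho=\lambda^{1/(s-m)}b\ge b$ we have $\lambda b^{s-m}=\rho^{s-m}$, and the
bound follows.
\end{proof}

\begin{lemma}\label{le:coinc}
For every $C_0$ there are $\tau_0,C>0$ with the following property. Let
$g\in\F$, $u\in W'$, $\rho>0$ and $|\theta|,|\theta'|\le\tau_0$. Suppose that
\[
|R_g(e^{\theta'}P_v)|\le C_0(\rho+|v-u|)^s\ \text{ for all }v\in I,
\qquad
|\langle V_f(u),\theta-\theta'\rangle|\ge c_0|\theta-\theta'| .
\]
Then $|\theta-\theta'|\le C\big(\rho^s+|R_g(e^\theta P_u)|\big)$. Of $f$, this
requires only a bounded H\"older norm on $I$.
\end{lemma}

\begin{proof}
Put $\Delta=|\theta-\theta'|$. We have
$e^{-\theta'}e^\theta=\exp(\theta-\theta'+O(\tau_0\Delta))$. Write
$e^{-\theta'}e^\theta P_u=P_v+y\mathbf e$. Then $|v-u|\le C\Delta$. For small
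$\tau_0$ we have $v\in I$, and \eqref{eq:taylor} gives $|y|\ge c_0\Delta/2$.
Also, the derivative of $y\mapsto R_g(e^{\theta'}(P_v+y\mathbf e))$ is at least
$1/2$. Hence
\[
c_0\Delta/4\le|R_g(e^\theta P_u)|+C_0(\rho+C\Delta)^s .
\]
Since $s>1$, the term in $\Delta^s$ is absorbed by the left side for small
$\tau_0$.
\end{proof}

Next we count coincidences. A centre is \emph{isolated} if it lies in $W$ and no
other centre is within $3b$. A probe of a first batch \emph{hits} an isolated
centre if its template abscissa $u$ is within $b$ of it. A probe hits at most
one. Let $\boldsymbol\theta=(\theta_0,\dots,\theta_{k-1})\in(\R^p)^k$ and
$t\ge0$. Let $\mu(\boldsymbol\theta,t)$ be the proportion of the $k^2$ pairs
$(j,j')$ with $|\theta_j-\theta_{j'}|>t$. Let $H(\boldsymbol\theta,t)$ be the
number of probes, of any curve $C_j$, that hit a centre of some curve $C_{j'}$
with
\begin{equation}\label{eq:hit}
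|\theta_j-\theta_{j'}|>t
\quad\text{and}\quad
|\langle V_f(u),\theta_j-\theta_{j'}\rangle|\ge c_0|\theta_j-\theta_{j'}| .
\end{equation}

\begin{lemma}\label{le:count}
With probability $1-o(1)$, each $W_l^\circ$ contains at least $cnk$ isolated
centres, and
\[
H(\boldsymbol\theta,t)\ge k\nu\,\big(c\,\mu(\boldsymbol\theta,t)-o(1)\big)
\quad\text{simultaneously for all }\boldsymbol\theta,t .
\]
\end{lemma}

\begin{proof}
Call a curve \emph{rich} if it has at least $cn$ isolated centres in each
$W_l^\circ$. A centre falls in $W_l^\circ$ with probability bounded below. It has
another centre within $3b$ with probability at most $Cnkb^d=C\nu/n=o(1)$. So for
small $c$, each curve is rich with probability $1-o(1)$. By Markov's inequality,
all but $o(k)$ curves are rich with probability $1-o(1)$. This gives the first
claim.

Condition on such a choice of clusters. Let $|\theta_j-\theta_{j'}|>t$, let
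$C_{j'}$ be rich, and let $W_l$ be a witness of $\theta_j-\theta_{j'}$. Each
probe of $C_j$ hits a centre of $C_{j'}$ in $W_l^\circ$ with probability at least
$cnb^d$, and then satisfies \eqref{eq:hit}. Thus
\[
\E H(\boldsymbol\theta,t)\ge cn^2b^dk^2(\mu(\boldsymbol\theta,t)-o(1))
=ck\nu(\mu(\boldsymbol\theta,t)-o(1)).
\]

Let $S$ be the total number of probes that hit a centre, so that
$\E S\le Ck\nu$. Given the probes, the set counted by $H$ is determined by the
signs of at most $CS$ linear functions of $(\boldsymbol\theta,t)\in\R^{pk+1}$.
Now $J$ affine functions on $\R^D$ have at most
$\sum_{i\le D}2^i\binom Ji\le(2e(1+J/D))^D$ sign patterns
\cite[Chapter 1]{edelsbrunner}. The number $\Pi$ of possible sets therefore
satisfies $\log(2\Pi)\le C\sqrt{k(k+S)}$. The probes are independent.
Symmetrisation and the maximal inequality for finitely many Rademacher sums
\cite{blm}, followed by Jensen's inequality, give
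\[
\E\sup_{\boldsymbol\theta,t}|H-\E H|\le2\,\E\sqrt{2S\log(2\Pi)}
\le Ck^{1/4}(k+\E S)^{3/4}\le Ck\nu^{3/4}.
\]
This is $o(k\nu)$, and Markov's inequality concludes.
\end{proof}

The last lemma serves for the lower bounds.

\begin{lemma}\label{le:tv}
Let $f=f_0+\sum_\iota\omega_\iota\psi_\iota$ be a finite sum, where the
$\omega_\iota$ are iid with density $\cos^2(\pi\omega/2)$ on $[-1,1]$. Fix a
finite set $\mathcal A$ and points $y_1,\dots,y_N$ in $\R^d$. Let $\Prob_t$ be
the joint law of $(f(x))_{x\in\mathcal A}$ and
$(f(y_i)+t+\sigma\epsilon_i)_{i\le N}$. If $\varphi=\sum_\iota w_\iota\psi_\iota$
vanishes on $\mathcal A$, then, with $0/0=0$,
\[
\mathrm{TV}(\Prob_0,\Prob_t)\le2|t|\,\|w\|_2
+\frac{|t|}{\sigma}\Big(\sum_i(1-\varphi(y_i))^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\tilde f=f+t\varphi$. Then $\tilde f=f$ on $\mathcal A$, and
$f(y_i)+t=\tilde f(y_i)+t(1-\varphi(y_i))$. Removing $t(1-\varphi(y_i))$ shifts
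the Gaussian errors, which costs at most the second term. Replacing $\tilde f$ by
$f$ shifts $\omega$ by $tw$. The square root of the density of $\omega_\iota$ is
absolutely continuous on $\R$, and its derivative has $L^2$ norm $\pi/2$. Squared
Hellinger distances are subadditive over products, so this shift costs at most
$(\pi/2)|t|\,\|w\|_2$ (see \cite[Section 2.4]{tsybakov}).
\end{proof}

\subsection{Proof of Theorem \ref{th:est}}

Let $\eta>0$ be small. The constants $\zeta$ and $\tau$ will depend only on the
model. The constants $\delta,\lambda,A_0,A_1,A_2$ are chosen in this order in
terms of $\eta$, and $C_\eta$ may depend on all of them. The constant $\nu_0$ is
chosen last.

Step 1 aligns most curves with one another, but in a frame that may differ
slightly from that of $C_0$. For $\xi_*\in G$ near $\id$, put
\[
f_*=f_{\xi_*},\qquad \alpha_j^*=\alpha_j\xi_*^{-1},
\]
so that $C_j$ is the image of the graph of $f_*$ under $\alpha_j^*$. Call
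$x\in I$ \emph{$\rho$-accurate} if
\[
|f_*(v)-g(v)|\le C_0(\rho+|v-x|)^s\quad\text{for all }v\in I,
\]
where $C_0$ is a large constant of the model. In that case any $x'\in I$ is
$(\rho+|x-x'|)$-accurate.

\begin{lemma}\label{le:step1}
One can choose $\delta,\lambda,A_0$ so that, with probability at least
$1-\eta-o(1)$, Step 1 has a solution and there is $\xi_*=\id+o(1)$ such that:
\begin{itemize}
\item[i)] $\|g-f_*\|_{C^1(I)}\le n^{-1/2}$, and
$|\hat\beta_j-\alpha_j^*|\le n^{-1/2}$ for all $j$;
\item[ii)] the points of $W$ that are not $A_0h$-accurate have volume at most
$\eta$;
\item[iii)] all but $\eta nk$ anchors are $A_0b$-accurate;
\item[iv)] in each $W_l$, the points within $b$ of an $A_0b$-accurate anchor have
volume at least $c\nu/n$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Existence.} Under the true parameters a residual is at most
$C_1\sigma|\epsilon|$, for some $C_1\ge1$. Call an observation \emph{wild} if
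$|\epsilon|>\lambda/C_1$. Consider the event on which:
\begin{itemize}
\item all errors $\epsilon$ used in Step 1 are at most $\ell^{3/4}$;
\item at most $\delta nk$ clusters contain a wild observation;
\item at most $\delta k\nu$ pairs (probe, cluster) with template abscissae within
$3b$ contain a wild observation.
\end{itemize}
The expected number of pairs within $3b$ is at most $C(nk)^2b^d=Ck\nu$, and the
errors are independent of the stations. For large $\lambda$, this event thus has
probability at least $1-\delta-o(1)$. On it the noise moves positions by $o(b)$,
so the true parameters satisfy (C1)--(C3). We work on this event and on that of
Lemma \ref{le:count}, and consider any solution of Step 1.

\emph{Coarse alignment.} Put $\xi_j=\hat\beta_j^{-1}\alpha_j$ and
$\varphi_j(x)=R_g(\hat\beta_j^{-1}(x,f_{\alpha_j}(x)))$. These functions have
uniformly bounded H\"older norms on bounded sets. By (C1), at the stations of
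$C_j$ used in Step 1,
\[
|\varphi_j|\le C\ell b^s\le Cn^{-s/d}\log n .
\]
Lemma \ref{le:cluster}, applied to blocks of the lattice, gives
\[
\sup_I|\varphi_j|\le\Delta_n:=Cn^{-s/d}(\log n)^{s/(s-m)} .
\]
Since $\varphi_0=f-g$, (A2) yields $|R_f(\xi_jP_u)|\le2\Delta_n$ on $W$. By (A3),
$\xi_j=e^{\theta_j}$ with $|\theta_j|\le C\Delta_n$. The interpolation inequality
for H\"older norms gives $\sup_I|\nabla\varphi_0|\le C\Delta_n^{1-1/s}$. As
$s-1>d/2$, we get
\begin{equation}\label{eq:coarse}
\|g-f\|_{C^1(I)}+\max_j|\theta_j|=o(n^{-1/2}).
\end{equation}

\emph{Fine alignment.} Consider a probe of $C_j$, with template abscissa $u$,
that hits a centre of $C_{j'}$ and satisfies the second condition in
\eqref{eq:hit}. Apply Lemma \ref{le:cluster} to $\varphi_{j'}$ and this cluster,
on a large fixed cube, and pass to template abscissae. This gives the first
hypothesis of Lemma \ref{le:coinc}, with $\theta'=\theta_{j'}$ and
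$\rho=C\ell^{1/(s-m)}b$. Also $|R_g(e^{\theta_j}P_u)|\le C\ell b^s$. Hence
\[
|\theta_j-\theta_{j'}|\le C\ell^{s/(s-m)}b^s=o(b).
\]
The positions of the probe and of the cluster are therefore at most $(1+o(1))b$
apart, so the pair is subject to (C3). If it contains no outlier and no wild
observation, the same argument with $\lambda$ in place of $\ell$ gives
\[
|\theta_j-\theta_{j'}|\le t_0:=C\lambda^{s/(s-m)}b^s .
\]
It follows that $H(\boldsymbol\theta,t_0)\le2\delta k\nu$. By Lemma
\ref{le:count}, $\mu(\boldsymbol\theta,t_0)\le C\delta$. So there is an index
$j_*$ such that $|\theta_j-\theta_{j_*}|\le t_0$ for all but $C\delta k$ indices
$j$. We take $\xi_*=\xi_{j_*}$. Then i) follows from \eqref{eq:coarse}.

\emph{The anchors.} Call a cluster with centre $u\in W'$ \emph{good} if its curve
satisfies $|\theta_j-\theta_{j_*}|\le t_0$ and it contains no outlier and no wild
observation. All but $C\delta nk$ clusters with centre in $W'$ are good. The
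bijection $\Phi(u)=\x(\xi_*P_u)$ of $\R^d$ is within $o(1)$ of the identity in
$C^1$ on bounded sets. The position of a good cluster is $\Phi(u)+o(b)$. On its
stations the function $x\mapsto R_g((\alpha_j^*)^{-1}(x,f_{\alpha_j}(x)))$ is at
most $Ct_0$. This function is $f_*-g$ up to a bi-Lipschitz change of variable. By
Lemma \ref{le:cluster}, the position of a good cluster is $C_\eta b$-accurate.

Every anchor comes from a centre in $W'$, so iii) holds when $C\delta\le\eta$.
For small $\delta$, each $W_l^\circ$ contains at least $cnk$ good isolated
centres. The balls of radius $b$ around their anchors are disjoint and lie in
$W_l$. Since $nkb^d=\nu/n$, this gives iv).

For ii), cut $W$ into equal cubes of volume between $A/(nk)$ and $2^dA/(nk)$. By
Chebyshev's inequality, a cube contains fewer than $cA$ centres with probability
at most $C/A$. For large $A$, these cubes have total volume at most $\delta$,
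with probability at least $1-\delta$. At most $C\delta nk/A$ of the other cubes
contain no good centre, and their total volume is at most $C\delta$. So outside a
set of volume $C\delta$, every point of $W$ is within $CA^{1/d}h$ of a good
centre. Applying $\Phi$ gives ii), for small $\delta$ and large $A_0$.
\end{proof}

From now on we condition on the data of Step 1, and assume the conclusions of
Lemma \ref{le:step1}. The functions $V_{f_*}$ and $V_g$ are within $o(1)$ of
$V_f$ on $W$. On a witness of $\theta$, they therefore satisfy
$|\langle V,\theta\rangle|\ge c_0|\theta|$.

\begin{lemma}\label{le:step2}
One can choose $\zeta$ and $A_1$ so that, with probability at least
$1-C\eta-o(1)$, Step 2 has a solution for $j=0,1$, and
$\tilde\beta_j^{-1}\alpha_j^*=e^{\vartheta_j}$ with $|\vartheta_j|\le C_\eta b^s$.
\end{lemma}

\begin{proof}
For the probes $X_i$ of the second batch, put
$u_i=\x((\alpha_j^*)^{-1}(X_i,f_{\alpha_j}(X_i)))$. These are iid, with density
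at most $C$, and at least $c$ on $W$. Take $\zeta$ small. By ii), iv) and
Chebyshev's inequality, with probability $1-o(1)$ we have, for every $l$:
\begin{itemize}
\item[(a)] more than $\zeta n$ probes with $|\epsilon_i|\le1$ and with
$u_i\in W_l^\circ$ an $A_0h$-accurate point;
\item[(b)] more than $\zeta\nu$ probes with $|\epsilon_i|\le1$ and with
$u_i\in W_l$ within $b$ of an $A_0b$-accurate anchor.
\end{itemize}
Let $\tilde\beta_j$ be a solution. By i), $\vartheta_j=o(1)$. Let $W_l$ be a
witness of $\vartheta_j$. The probes in (a) have positions in $W$, so by (C4) one
of them has a residual at most $A_1h^s$. Lemma \ref{le:coinc}, for $f_*$ and
$\theta'=0$, gives $|\vartheta_j|\le C_\eta h^s=o(b)$. The probes in (b)
therefore have positions within $2b$ of an anchor. By (C5), one of them has a
residual at most $A_1b^s$. Lemma \ref{le:coinc} now gives
$|\vartheta_j|\le C_\eta b^s$.

It remains to show that $\alpha_j^*$ is a solution. With probability $1-o(1)$,
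all positions under $\alpha_j^*$ are $u_i+o(b)$. The residuals are at most
$|f_*-g|(u_i)+Cb^s|\epsilon_i|$. Take $A_1\ge2C_0(A_0+3)^s$ so large that
$\Prob(C|\epsilon_i|>A_1/2)\le\eta$. Outside this last event, a probe counted in
(C4) has $u_i$ in a set of volume $\eta+o(1)$, by ii). A probe counted in (C5)
has $u_i$ within $3b$ of an anchor; either this anchor is one of the exceptions
in iii), or $C|\epsilon_i|>A_1/2$. The two counts are thus bounded by variables
with means at most $(C\eta+o(1))n$ and $C\eta\nu$. Markov's inequality concludes.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:est}]
Condition also on Step 2, and assume the conclusion of Lemma \ref{le:step2}. We
show that the two contrasts \eqref{eq:contrast} are close to translates of one
function,
\[
M(t)=\frac1{|\Omega|}\int_\Omega
\cos\Big(\frac{f_*(u)-g(u)}{T}-\langle V_g(u),t\rangle\Big)\,du .
\]
The bias caused by $f_*-g$ will then cancel in $\bar\beta_1\bar\beta_0^{-1}$.

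Choose $\tau$ so that $|\langle V_g,t\rangle|\le1/2$ on $W$ for $|t|\le2\tau$.
Let $\Omega'$ be the part of $\Omega$ within $b$ of an $A_0b$-accurate anchor.
Choose $A_2\ge1$ so large that $|f_*-g|\le\eta T$ on $\Omega'$ and
$|\vartheta_j|\le\tau T/2$. By iii) and iv),
\[
|\Omega|\asymp\nu/n,\qquad |\Omega\setminus\Omega'|\le C\eta|\Omega|,\qquad
|\Omega'\cap W_l|\ge c|\Omega| .
\]
On $\Omega'$ the cosine is at least $1/2$ for $|t|\le2\tau$. By the witness
property, the Hessian of $M$ is then at most $-(c-C\eta)$ times the identity.
Moreover $|\nabla M(0)|\le C\eta$. For small $\eta$, the maximiser $t_*$ of $M$ on
$|t|\le2\tau$ thus satisfies $|t_*|\le\tau/2$, and
\begin{equation}\label{eq:concave}
M(t)\le M(t_*)-c|t-t_*|^2,\qquad |t|\le2\tau .
\end{equation}

In the rest of the proof, $O(\cdot)$ may depend on $\eta$. The curve
$\tilde\beta_j^{-1}C_j$ is the image of the graph of $f_*$ under
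$e^{\vartheta_j}$. It is the graph of a function $F$ with Lipschitz gradient. By
i), \eqref{eq:scales} and \eqref{eq:taylor}, on $W$,
\[
F=f_*+\langle V_g,\vartheta_j\rangle+O(Tn^{-1/2}),\qquad
\nabla F=\nabla g+O(n^{-1/2}).
\]
A point of the third batch is sent by $\tilde\beta_j^{-1}$ to
$(u,F(u))+\sigma\epsilon\,\mathbf e_j$, where $u$ is independent of $\epsilon$.
The density of $u$ is bounded, is Lipschitz on a fixed neighbourhood of $W$, and
equals $q_j+O(n^{-1/2})$ on $W$, where $q_j\ge c$. The position is
$U=u+\sigma\epsilon\,\x(\mathbf e_j)$. On $W\times\R$, the density of
$(U,\epsilon)$ with respect to $dU\otimes\mathcal N(0,1)$ is therefore
\[
q_j(U)+O\big(n^{-1/2}(1+|\epsilon|)\big).
\]
Expanding $F$ at $U\in W$, the residual is
\[
Z=(f_*-g)(U)+\langle V_g(U),\vartheta_j\rangle+\sigma a_j(U)\epsilon
+O\big(Tn^{-1/2}(1+\epsilon^2)\big).
\]
Put $D_j(t)=M_j(t)-M(t-\vartheta_j/T)$, and recall that
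$\E\cos(z+a\epsilon)=e^{-a^2/2}\cos z$. By the last two displays, each partial
derivative of $D_j$, of any fixed order, has mean $O(n^{-1/2})$ uniformly in $t$.
Its variance is $O(1/(n|\Omega|))=O(1/\nu)$, since the summands are independent,
bounded, and zero unless $U_i\in\Omega$. Since $\nu\le n$, the Sobolev embedding
on the cube $|t|\le\tau$ gives $\E\sup|\nabla D_j|=O(\nu^{-1/2})$.

Let $t_j=t_*+\vartheta_j/T$, so that $|t_j|\le\tau$. From
$M_j(\hat t_j)\ge M_j(t_j)$ and \eqref{eq:concave},
\[
c|\hat t_j-t_j|^2\le D_j(\hat t_j)-D_j(t_j)\le C|\hat t_j-t_j|\sup|\nabla D_j| .
\]
So with probability at least $1-\eta$, we have
$T\hat t_j=\vartheta_j+Tt_*+O(T/\sqrt\nu)$ for $j=0,1$. Then
\[
\bar\beta_j=\alpha_j^*e^{-\vartheta_j}e^{T\hat t_j}
=\alpha_j\,\xi_*^{-1}e^{Tt_*}+O(T/\sqrt\nu+T^2).
\]
The factor $\xi_*^{-1}e^{Tt_*}$ does not depend on $j$, and $T=O(\nu^{-1/2})$.
Hence $\hat\alpha_1=\alpha_1+O(b^s/\sqrt\nu)$. The total probability of failure
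is at most $C\eta+o(1)$. We take $\eta$ small and then $\nu_0$ large.
\end{proof}

\subsection{Proofs of Theorems \ref{th:main} and \ref{th:common}}

Constants may now depend on $\gamma$.

\medskip
\begin{proof}[Proof of the upper bounds]
Our grid has at most $(4+(m+1)^d)n$ stations per curve; spare stations are
ignored. Put $n_1=\lfloor N/(4+(m+1)^d)\rfloor$ and $v=\sigma^{d/s}$. In each
case below, the hypotheses of Theorem \ref{th:est} hold when $N_0$ is large.

If $\nu_0n_1(K+1)v\le1$, take $n=n_1$, $k=K+1$ and
$b^d=\max\{v,\nu_0/(n^2k)\}$. Then $b^s/\sqrt\nu=b^{s-d/2}/(n\sqrt k)$ is of the
order of the last two terms of \eqref{eq:main}.

If $2\nu_0n_1v\le1<\nu_0n_1(K+1)v$, take $n=n_1$, $b^d=v$ and
$k=\lfloor1/(\nu_0nv)\rfloor$. Then $2\le k\le K$ and
$n/(2\nu_0)\le\nu\le n/\nu_0$. The error is $O(\sigma/\sqrt N)$.

If $2\nu_0n_1v>1$, take $k=2$. Let $n\le n_1$ be the largest integer such that
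\[
\sigma\lfloor n_1/n\rfloor^{-1/2}\le(2\nu_0n)^{-s/d},
\]
and put $b^d=1/(2\nu_0n)$, so that $\nu=n/\nu_0$. Since $\sigma\le1$, we have
$n\ge\nu_0^2$ for large $N_0$. Repeat each station $\lfloor n_1/n\rfloor$ times
and average. The noise level becomes at most $b^s$. We have $n<n_1$, so
maximality gives $b^s\le C\sigma\sqrt{n/N}$. The error is again
$O(\sigma/\sqrt N)$.

All curves receive grids with the same law, so relabelling gives the same bound
for every $\alpha_j$. For a common grid, take the design for $K=1$ with
$\lfloor N/2\rfloor$ stations per curve, and use the union of its two grids.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{th:main} and \ref{th:common} i)]
Fix any design. Let $\alpha_j=\id$ for $j\ne1$, and reveal these curves without
noise. Let $\mathcal A$ be the set of their stations. Put $\Lambda=N^2K$ in
case i) and $\Lambda=N^2$ in case ii), so that $N|\mathcal A|\le\Lambda$. Let
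$\alpha_1$ be the translation by $(a,t)$. Here $a$ is uniform on a small fixed
cube, independent of the design, and revealed. The observations of $C_1$ are then
$f(y_i)+t+\sigma\epsilon_i$, with $y_i=X_{1,i}-a$.

We use the two-point method \cite{tsybakov}. An estimator with accuracy $c|t|$ at
level $\gamma$ yields a test of $0$ against $t$ with both errors at most
$\gamma$. This is impossible if, for some prior on $\F$, the two laws have total
variation distance less than $1-2\gamma$ on average over $a$ and the design.
Taking $f=f_0$ gives the bound $c\sigma/\sqrt N$.

For the other two terms, put $b^d=\max\{\sigma^{d/s},c_1/\Lambda\}$ with $c_1$
small. Let $J\ge0$ satisfy $2^{-J}\le b<2^{1-J}$. Let $B$ be the tensor product
of cardinal B-splines of order $m+3$, and $B_{l,i}(x)=B(2^lx-i)$ for
$i\in\mathbb Z^d$. We use the following facts \cite[Chapter 4]{chui}. The
function $B$ is nonnegative, compactly supported and of class $C^{m+1}$. We have
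$\sum_iB_{l,i}=1$ and
\[
B_{l,i}=\sum_{i'}\varpi_{i'-2i}B_{l+1,i'},
\]
where $\varpi$ is nonnegative, finitely supported, and
$\sum_i\varpi_{i'-2i}=1$. A combination at level $l$ with coefficients in $[0,1]$
is thus also one at level $l+1$ with coefficients in $[0,1]$.

In Lemma \ref{le:tv}, take the functions
\[
\psi_{l,i}=c\,2^{l-J}2^{-ls}B_{l,i},\qquad 0\le l\le J,
\]
that are supported in a large fixed cube. Level $l$ contributes at most
$Cc\,2^{l-J}$ to $\|f-f_0\|_s$. By (A4), $f\in\F$ for small $c$.

We build $\varphi$ recursively. Start with the sum of the $B_{0,i}$ whose
supports meet $[-1,1]^d$. It equals $1$ at every $y_i$. At level $l$, treat each
current term as follows.
\begin{itemize}
\item If its support misses $\mathcal A$, move it to $\varphi$.
\item If its support meets $\mathcal A$ and contains no $y_i$, delete it.
\item Otherwise call it \emph{mixed}. Rewrite it at level $l+1$ if $l<J$, and
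delete it if $l=J$.
\end{itemize}
Then $\varphi=0$ on $\mathcal A$ and $0\le\varphi\le1$. Moreover $\varphi(y_i)=1$
unless $y_i$ is within $Cb$ of $\mathcal A$.

Averaging over $a$, the expected number of pairs $(x,i)$ with $x\in\mathcal A$
and $|x-y_i|\le C2^{-l}$ is at most $C\Lambda2^{-ld}$. Up to a constant, this
bounds the expected number of mixed terms at level $l$, and hence of terms of
$\varphi$ at level $l+1$. Level $0$ has a bounded number of terms. Since
$2s>d+2$,
\[
\E\|w\|_2^2\le C\Lambda\sum_{l\le J}2^{l(2s-d)}4^{J-l}\le C\Lambda b^{d-2s},
\qquad
\E\,\#\{i:\varphi(y_i)\ne1\}\le C\Lambda b^d .
\]
If $b^s=\sigma$, both terms in Lemma \ref{le:tv} have mean at most
$C|t|\sqrt\Lambda\,b^{d/2-s}$. Otherwise $\Lambda b^d=c_1$, and the second term
vanishes with probability at least $1-Cc_1$. In both cases
\[
\E\,\mathrm{TV}(\Prob_0,\Prob_t)\le C|t|\sqrt\Lambda\,b^{d/2-s}+Cc_1 .
\]
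This is less than $1-2\gamma$ if $c_1$ is small and $t$ is a small multiple of
\[
b^{s-d/2}\Lambda^{-1/2}\asymp\sigma^{1-d/(2s)}\Lambda^{-1/2}+\Lambda^{-s/d}.
\]
Both lower bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:common} ii)]
We use the same reduction with a fixed small $a>0$, so that
$\mathcal A=\{X_1,\dots,X_N\}$ and $y_i=X_i-a$. Let $\eta'\in(0,1)$,
$b=N^{-1-\eta'}$, and let $q>1/\eta'$ be an integer. Constants may depend on
$\eta'$. For large $N$, an interval of length $4b$ cannot contain both $X_i$ and
$y_i$. So with probability at least $1-CN(Nb)^q\to1$, each interval of length
$2b$ contains at most $q$ of the $2N$ points.

Let $\chi$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. In
Lemma \ref{le:tv}, take the functions $cb^s(x/b-l)^j\chi(x/b-l)$, for integers
$0\le j<q$ and $|l|\le2/b$. Then $f\in\F$ for small $c$. Let $l_i$ be the integer
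nearest to $y_i/b$, and put
\[
\varphi(x)=\sum_{i=1}^N\chi(x/b-l_i)\prod_z\frac{x-z}{y_i-z}.
\]
The product is over the points $z\ne y_i$, among the $2N$, with
$|z/b-l_i|<1$. Then $\varphi=0$ on $\mathcal A$ and $\varphi(y_i)=1$ for all $i$.
Moreover
\[
\|w\|_2\le Cb^{-s}\sum_iS_i,\qquad
S_i=\prod_{0<|z-y_i|<2b}\frac{2b}{|z-y_i|}.
\]
Given $X_i$, the other stations contribute independent factors, so
$\E S_i^{1-\eta'}\le(1+Cb)^N\le C$. Since
$(\sum_iS_i)^{1-\eta'}\le\sum_iS_i^{1-\eta'}$, we get
$\|w\|_2=O_\Prob(N^{s(1+\eta')+1/(1-\eta')})$. Take $\eta'$ so small that this
exponent is less than $s+1+\eta/2$. For $t=N^{-s-1-\eta/2}$, the average total
variation distance tends to zero, which proves the claim.
\end{proof}

\section{Perspectives and conclusion}
\label{sec:conclusion}

With well chosen stations, the accuracy of registration for exact data is
governed by the number $N^2K$ of pairs formed by a station of one curve and a
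station of another. Formula \eqref{eq:main} shows how noise moves this accuracy
to the usual rate $\sigma/\sqrt N$.

Our estimator establishes what is statistically possible. Step 1 is a nonconvex
search for which we give no fast algorithm, and the grid depends on $s$ and
$\sigma$. Adaptive and computable versions would be useful, as would a theory for
stations chosen sequentially.

Theorem \ref{th:common} takes the worst case over the transformations, in which
the additional curves merely repeat the reference. If the transformations are
random and spread out, they move a common grid along the template. It is open
whether this is enough to recover the full gain in $K$ of Theorem \ref{th:main}.

\end{document}
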